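# A Short Proof of Asymptotic Normality for Instrumented Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Kelly, Pruitt, and Su (2020), the $\sqrt{NT}$ asymptotic normality of the instrumented principal components (IPCA) estimator. After one explicit rotation, the estimator agrees to first order with the infeasible regression that uses the true factors. Showing this takes one least squares inequality and one normal equation. We use a subset of the original assumptions, obtain the same limit distribution, and cover both of the original normalizations. The accompanying consistency, score expansion, and factor results follow under a nonsingularity condition that holds automatically in the main theorem.

**Keywords:** IPCA, Latent Factors, Least Squares, Rotation, Asymptotic Normality, Large Panel

# 1 Introduction

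A factor model with time-varying loadings has more unknowns than observations unless the loadings are given some structure. IPCA supplies that structure by tying them to observed instruments (Kelly et al., 2019). For $i=1,\dots,N$ and $t=1,\dots,T$, the model is

$$x_{i,t}=c_{i,t}\Gamma^0f_t+e_{i,t}, \tag{1}$$

where $c_{i,t}$ is a $1\times L$ vector of instruments, $f_t$ is a $K\times1$ vector of latent factors, and $\Gamma^0$ is an $L\times K$ matrix with $K<L$. Both $\Gamma^0$ and the factors are estimated by least squares.

The main result of Kelly, Pruitt, and Su (2020, henceforth KPS) is their Theorem 3. It states that, when $T/N\to0$, the normalized estimate of $\Gamma^0$ is asymptotically normal at rate $\sqrt{NT}$. Their proof, the only one we know, occupies their Appendices C.1–C.13. It concentrates out the factors, splits the resulting score into six terms, proves uniform convergence, studies the zeros of the limit, linearizes the score, and derives its distribution. Our proof of the theorem does not use the sample score.

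**Argument** The estimate fits the data at least as well as the truth, so $\widehat\Gamma\widehat f_t$ is within $O_p(N^{-1/2})$ of $\Gamma^0f_t$ in root mean square. Regressing $\widehat\Gamma\widehat f_t$ on $f_t$ therefore gives a matrix close to $\Gamma^0$, and this matrix is a rotation of $\widehat\Gamma$. The normal equation then shows that its error is that of the regression with known factors, up to a product of two terms of order $N^{-1/2}$. That product is negligible when $T/N\to0$.

Each ingredient has a precedent. The first step is the basic inequality of least squares (see van de Geer, 2000). That principal components behave like an infeasible regression goes back at least to Bai (2003). The closest work in method is Bai and Ng (2020), who simplify the theory of static principal components through normal equations and well-chosen rotations. Our rotation is the transpose of their $H_{NT,2}$, which they trace to Bai and Ng (2019). Chen et al. (2021) and Choi and Yuan (2025) treat models like (1), and the latter also expand a normal equation. Their estimators, however, are principal components of period-by-period regression coefficients, and in general these do not minimize the IPCA criterion.

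**Rotational Identification** The argument above determines the error except along rotations, and the normalization supplies the missing $K^2$ equations. For this last step we borrow from KPS the device of stacking two Jacobians, which has an antecedent in Silvey (1959).

**Scope** Theorem 3 below is KPS's Theorem 3 at full strength. We make explicit the nondegeneracy conditions that their statement presupposes, and we do not need their Assumptions D(2), D(3), and E, or fourth moments of the factors. KPS state their Theorems 1, 2, and 4 for arbitrary $N,T\to\infty$. We recover these under a nonsingularity condition on the sample, which holds for exchangeable panels whenever $\log T=o(N)$. Some added condition is necessary, because consistency can otherwise fail.

**Outline** Sections 2 and 3 describe the data and the estimator. Section 4 treats consistency, Section 5 contains the main theorem, and Section 6 gives the accompanying results. Section 7 concludes. Appendix A is the complete proof of the main theorem. Appendices B and C are not needed for it.

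# 2 The Data Generating Process

## 2.1 The Panel

We adopt Conditions SP.1–4 of KPS. The array $(c_{i,t},e_{i,t},f_t)$ is generated by two commuting measure-preserving shifts, one in $i$ and one in $t$, and events invariant under both have probability zero or one. The factors are measurable with respect to $\mathcal F$, the $\sigma$-field of events invariant under the shift in $i$. Condition SP.5, imposed only where stated, is exchangeability in $i$.

We use three classical results. For the first two, see Kallenberg (2002).

- *Ergodic theorem.* For $p=1,2$, averages of an $L^p$ variable along a measure-preserving shift converge, almost surely and in $L^p$, to its conditional mean given the invariant events. Cross-sectional averages thus converge to $\mathbb E[\,\cdot\mid\mathcal F]$. Time averages of an $\mathcal F$-measurable variable converge to its mean, because their limit is invariant under both shifts.
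- *De Finetti's theorem.* Under SP.5, for each $t$, the pairs $(c_{i,t},e_{i,t})$ are i.i.d. given $\mathcal F$.
- *Hoeffding's (1963) inequality.* An average of $N$ i.i.d. variables in $[-a,a]$ misses its mean by more than $z$ with probability at most $2\exp(-Nz^2/2a^2)$.

Norms are Frobenius norms. The operator $\operatorname{vect}$ stacks rows, so $\operatorname{vect}(AXB)=(A\otimes B^\top)\operatorname{vect}(X)$, and $\gamma=\operatorname{vect}(\Gamma)$. We write $\langle a_t\rangle=T^{-1}\sum_ta_t$ and $\|a\|_T=\langle\|a_t\|^2\rangle^{1/2}$. The Cauchy–Schwarz inequality reads $\|\langle a_tg_t^\top\rangle\|\le\|a\|_T\|g\|_T$.

Let $C_t$, $x_t$, and $e_t$ stack the cross section at time $t$, and put

$$W_t=\frac{C_t^\top C_t}{N},\qquad u_t=\frac{C_t^\top e_t}{N},\qquad y_t=\frac{C_t^\top x_t}{N}=W_t\Gamma^0f_t+u_t, \tag{2}$$

$$\Omega_t=\mathbb E[c_{i,t}^\top c_{i,t}\mid\mathcal F],\qquad V=\mathbb E[f_tf_t^\top],\qquad V_T=\langle f_tf_t^\top\rangle,\qquad Z=\langle u_tf_t^\top\rangle .$$

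Limits are taken as $N,T\to\infty$. Sample quantities need only be defined with probability approaching one (w.p.a.1).

## 2.2 Assumptions

The labels match those of KPS, and each assumption is implied by its namesake there.

**Assumption A** (Orthogonality). $\mathbb E[c_{i,t}^\top e_{i,t}\mid\mathcal F]=0$.

**Assumption B** (Moments). $\mathbb E\|f_t\|^2<\infty$ and $\mathbb E\|c_{i,t}e_{i,t}\|^2<\infty$.

**Assumption C** (Bounds). The parameter space $\Psi$ is a compact set of matrices of rank $K$. For constants $\bar c,\kappa>0$, almost surely $\|c_{i,t}\|\le\bar c$ and $\Omega_t\succeq2\kappa\mathbb I_L$.[^1]

**Assumption D** (Central Limit Theorem). $\sqrt{NT}\operatorname{vect}(Z)\xrightarrow{d}\text{Normal}(0,\Omega^{cef})$.

**Assumption F** (Constant Second Moment). $\Omega_t$ equals a constant matrix $\Omega$.

Two further conditions are implicit in KPS. First, $V$ is nonsingular, since otherwise the inverse in their Theorem 3 does not exist.[^2] Second, $\Gamma^0$ is interior to $\Psi$, as they need in order to characterize the estimator by a first-order condition. **These two conditions, SP.1–4, and Assumptions A–C are maintained throughout.** In particular, $V_T\to V$ almost surely.

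The intermediate results are stated in terms of the following condition.

**Condition G** (Nonsingular Sample). W.p.a.1, $W_t\succeq\kappa\mathbb I_L$ for all $t\le T$.

A single number measures the cross-sectional sampling noise:

$$\varepsilon=\|u\|_T+\|b\|_T,\qquad\text{where } b_t=\|W_t-\Omega_t\|\,\|f_t\| .$$

**Lemma 1** (Size of the Noise). *We have $\varepsilon\xrightarrow{p}0$. Under SP.5, $\varepsilon=O_p(N^{-1/2})$, and Condition G holds whenever $\log T=o(N)$.*

[^1]: KPS bound $\det\Omega_t$ from below. With bounded instruments this is equivalent.

[^2]: The matrix $H^0$ in (5) has rank $(L-K)\operatorname{rank}V$ under Assumption F, and $J^0$ has only $K^2$ rows.

# 3 The Estimator and Its Normalization

## 3.1 Least Squares

Let $(\widehat\Gamma,\{\widehat f_t\})$ be any solution of

$$\min_{\Gamma\in\Psi,\ g_1,\dots,g_T\in\mathbb R^K}\ \sum_t\|x_t-C_t\Gamma g_t\|^2 . \tag{3}$$

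For given $\Gamma$, the optimal factor and its population counterpart are

$$\widehat f_t(\Gamma)=(\Gamma^\top W_t\Gamma)^{-1}\Gamma^\top y_t,\qquad \widetilde f_t(\Gamma)=(\Gamma^\top\Omega_t\Gamma)^{-1}\Gamma^\top\Omega_t\Gamma^0f_t. \tag{4}$$

On the event in Condition G, $\widehat f_t(\Gamma)$ is continuous on $\Psi$, so (3) has a solution. A *rotation* of $\Gamma$ is a matrix $\Gamma R$ with $R$ invertible. It gives the same fit, because $\widehat f_t(\Gamma R)=R^{-1}\widehat f_t(\Gamma)$.

Let $Q_t(\Gamma)=\mathbb I_L-\Omega_t\Gamma(\Gamma^\top\Omega_t\Gamma)^{-1}\Gamma^\top$, so that $Q_t(\Gamma)\Omega_t\Gamma=0$. Write $Q_t=Q_t(\Gamma^0)$, or $Q$ under Assumption F, and define

$$H^0=-\mathbb E\big[(Q_t\Omega_t)\otimes(f_tf_t^\top)\big]. \tag{5}$$

This is the matrix $H^0$ of KPS. They define it as the Jacobian at $\Gamma^0$ of the limiting score[^3]

$$S^0(\Gamma)=\mathbb E\operatorname{vect}\big(Q_t(\Gamma)\Omega_t\Gamma^0f_t\widetilde f_t(\Gamma)^\top\big)=-\mathbb E\operatorname{vect}\big(Q_t(\Gamma)\Omega_t(\Gamma-\Gamma^0)f_t\widetilde f_t(\Gamma)^\top\big),$$

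and (5) can be read off the second expression because $\widetilde f_t(\Gamma^0)=f_t$.

[^3]: KPS's route needs $S^0$ to vanish only at rotations of $\Gamma^0$ (their Proposition 2). This can fail. If $\Omega_t=\mathbb I_2$ and $\Gamma^0=(1,0)^\top$, then $\widetilde f_t$ and $S^0$ vanish at $(0,1)^\top$. Beney and Filipović (2026) also note that IPCA can have stationary points that are not minimizers. Such points do not affect our proof.

## 3.2 Regular Normalizations

A normalization is a set $\Theta\subset\Psi$, possibly sample-dependent, that selects one rotation $\Gamma(\Theta)$ of each $\Gamma$. Its elements satisfy $K^2$ equations $I(\Gamma)=0$. The population version of $I$ is $I^0$. The truth is represented so that $I^0(\Gamma^0)=0$, and $J^0$ is the Jacobian of $I^0$ there. As in KPS, the estimator is $\widehat\Gamma(\Theta)$, and its error is measured from $\Gamma^0(\Theta)$.

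We call $\Theta$ *regular* if the following hold for all random sequences $\Gamma,\Gamma'\xrightarrow{p}\Gamma^0$.

R.1 **Continuity:** $\Gamma(\Theta)\xrightarrow{p}\Gamma^0$.

R.2 **Linearization:** $I(\Gamma)-I(\Gamma')=(J^0+o_p(1))(\gamma-\gamma')$.

R.3 **Rank:** $M:=H^{0\top}H^0+J^{0\top}J^0$ is nonsingular.

These are the properties that KPS use for a generic normalization. R.2 is the content of their equations (77) and (80), R.3 is needed to state their formulas, and R.1 follows from their Conditions IF.1–2 when $I^0$ is continuous.[^4]

[^4]: IF.1–2 say that $\sup_\Psi\|I-I^0\|\xrightarrow{p}0$ and that $I^0$ has exactly one zero in each rotation class. Let $P_\Gamma$ be the orthogonal projection onto the columns of $\Gamma$. The continuous function $\|I^0(\Gamma)\|+\|P_\Gamma-P_{\Gamma^0}\|$ vanishes on the compact set $\Psi$ only at $\Gamma^0$. At $\Gamma(\Theta)$ it is at most $\sup_\Psi\|I-I^0\|+\|P_\Gamma-P_{\Gamma^0}\|\xrightarrow{p}0$, which gives R.1.

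## 3.3 The Two Specific Normalizations

Under $\Theta_{\mathrm X}$, the top $K\times K$ block $\Gamma_{1:K}$ is the identity. Thus $I(\Gamma)=I^0(\Gamma)=\operatorname{vect}(\Gamma_{1:K}-\mathbb I_K)$.

Under $\Theta_{\mathrm Y}$, $\Gamma^\top\Gamma=\mathbb I_K$, and $\Sigma(\Gamma)=\langle\widehat f_t(\Gamma)\widehat f_t(\Gamma)^\top\rangle$ is diagonal with strictly decreasing entries. The function $I$ lists the entries of $\Gamma^\top\Gamma-\mathbb I_K$ on and above the diagonal, and those of $\Sigma(\Gamma)$ above it. In $I^0$, the matrix $\Sigma(\Gamma)$ is replaced by $\Sigma^0(\Gamma)=\mathbb E[\widetilde f_t(\Gamma)\widetilde f_t(\Gamma)^\top]$. Accordingly, $\Gamma^{0\top}\Gamma^0=\mathbb I_K$ and $V=\operatorname{diag}(v_1,\dots,v_K)$ with $v_1>\dots>v_K>0$. Columns are signed to have nonnegative inner products with those of $\Gamma^0$.[^5]

**Lemma 2** (Regularity of the Specific Cases). *Under Condition G, $\Theta_{\mathrm X}$ and $\Theta_{\mathrm Y}$ are regular.*

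[^5]: Any sign rule under which the estimator and the normalized truth converge to $\Gamma^0$ agrees with this one w.p.a.1. An example is the rule in Appendix D of KPS, when the first row of $\Gamma^0$ is positive.

# 4 Consistency of the $\Gamma$ Estimate

Let $d_t=\widehat\Gamma\widehat f_t-\Gamma^0f_t$, which does not depend on the normalization. Regressing $\widehat\Gamma\widehat f_t$ on the true factors gives the coefficient matrix

$$\bar\Gamma:=\widehat\Gamma\,\langle\widehat f_tf_t^\top\rangle V_T^{-1}=\Gamma^0+\langle d_tf_t^\top\rangle V_T^{-1}. \tag{6}$$

The first expression makes $\bar\Gamma$ a rotation of $\widehat\Gamma$ whenever it has full rank. The second makes it close to $\Gamma^0$ whenever $d$ is small.

**Proposition 1** (A Consistent Rotation). *Under Condition G, $\|d\|_T=O_p(\varepsilon)$ and $\bar\Gamma-\Gamma^0=O_p(\varepsilon)$. W.p.a.1, $\bar\Gamma$ is a rotation of $\widehat\Gamma$ and is interior to $\Psi$.*

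**Theorem 1** (Consistency). *Under Condition G and R.1, both $\widehat\Gamma(\Theta)$ and $\Gamma^0(\Theta)$ converge in probability to $\Gamma^0$.*

# 5 Asymptotic Distribution of the $\Gamma$ Estimate

If the factors were observed, pooled least squares would estimate $\gamma^0$ with error $\langle W_t\otimes f_tf_t^\top\rangle^{-1}\operatorname{vect}(Z)$. With $\Omega$ in place of $W_t$, this is $\operatorname{vect}(\Omega^{-1}ZV_T^{-1})$. The key step is that $\bar\Gamma$ has the same error up to second order.

**Proposition 2** (Equivalence with the Infeasible Regression). *Under Condition G and Assumption F,*

$$\bar\Gamma-\Gamma^0=\Omega^{-1}ZV_T^{-1}+O_p(\varepsilon^2). \tag{7}$$

## 5.1 Estimation Error — Generic Normalization

It remains to carry (7) over to the chosen normalization.

**Theorem 2** (Estimation Error — Generic Normalization). *Under Condition G and Assumption F, for any regular $\Theta$,*

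$$\widehat\gamma(\Theta)-\gamma^0(\Theta)=-M^{-1}H^{0\top}\operatorname{vect}(QZ)+o_p(\|Z\|)+O_p(\varepsilon^2). \tag{8}$$

## 5.2 Limit Distribution — Specific Cases

Under SP.5 and $T/N\to0$, Lemma 1 supplies Condition G and makes the last term of (8) negligible. This gives the main theorem.

**Theorem 3** (Asymptotic Normality; KPS, Theorem 3). *Suppose that SP.1–5 and Assumptions A–D and F hold, and that $N,T\to\infty$ with $T/N\to0$. Let $\Theta$ be $\Theta_{\mathrm X}$, $\Theta_{\mathrm Y}$, or any other regular normalization. Then*

$$\sqrt{NT}\big(\widehat\gamma(\Theta)-\gamma^0(\Theta)\big)\xrightarrow{d}-\big(H^{0\top}H^0+J^{0\top}J^0\big)^{-1}H^{0\top}\,\text{Normal}\big(0,\mathbb V^{[1]}\big),$$

*where $\mathbb V^{[1]}=(Q\otimes\mathbb I_K)\,\Omega^{cef}\,(Q^\top\otimes\mathbb I_K)$.*

All population matrices are evaluated at the representation of the truth that belongs to $\Theta$. The choices $\Theta_{\mathrm X}$ and $\Theta_{\mathrm Y}$ give statements (3.a) and (3.b) of KPS.

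# 6 Factor Estimates and Score Expansions

The factor estimate in each period behaves like the cross-sectional regression with known $\Gamma^0$.

**Theorem 4** (Factor Estimation Error). *Under SP.5, Condition G, and Assumptions D and F, for any regular $\Theta$ and fixed $t$,*

$$\sqrt N\Big(\widehat f_t\big(\widehat\Gamma(\Theta)\big)-\widetilde f_t\big(\Gamma^0(\Theta)\big)\Big)=(\Gamma^{0\top}\Omega\Gamma^0)^{-1}\Gamma^{0\top}\sqrt N\,u_t+o_p(1).$$

KPS's Assumption D(2) says that $\sqrt N u_t$ is asymptotically normal, so the limit in their Theorem 4 follows.

Their Theorem 2 expresses the error through the sample score

$$S(\Gamma)=\operatorname{vect}\big\langle\big(y_t-W_t\Gamma\widehat f_t(\Gamma)\big)\widehat f_t(\Gamma)^\top\big\rangle .$$

We did not need this expansion, but it follows from the same lemmas, without SP.5 or Assumptions D and F.

**Theorem 5** (Score Expansions). *Under Condition G, for any regular $\Theta$,*

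$$\widehat\gamma(\Theta)-\gamma^0=-M^{-1}\big(H^{0\top}S(\Gamma^0)+J^{0\top}I(\Gamma^0)\big)+o_p\big(\|S(\Gamma^0)\|+\|I(\Gamma^0)\|\big),$$

$$\widehat\gamma(\Theta)-\gamma^0(\Theta)=-M^{-1}H^{0\top}S(\Gamma^0)+o_p\big(\|S(\Gamma^0)\|\big).$$

# 7 Conclusion

The distribution theory of IPCA reduces to that of a linear regression once the estimate is rotated toward the true factors. Estimating the factors costs a remainder of order $1/N$, against a leading term of order $1/\sqrt{NT}$. This accounts for both the rate of convergence and the condition $T/N\to0$.

# Appendix

# A Proof of the Main Theorem

## A.1 Proof of Lemma 1

By stationarity in $t$, $\mathbb E\|u\|_T^2=\mathbb E\|u_1\|^2$ and $\mathbb E\|b\|_T^2=\mathbb Eb_1^2$. The ergodic theorem in $i$ gives $u_1\to0$ in $L^2$ and $W_1\to\Omega_1$ almost surely. Since $b_1\le2\bar c^2\|f_1\|$, dominated convergence gives $\mathbb Eb_1^2\to0$. Hence $\varepsilon\xrightarrow{p}0$.

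Under SP.5, $u_1$ and $W_1-\Omega_1$ are averages of $N$ centered i.i.d. terms given $\mathcal F$, and $f_1$ is $\mathcal F$-measurable. Therefore

$$\mathbb E\|u_1\|^2=\mathbb E\|c_{1,1}e_{1,1}\|^2/N,\qquad\mathbb Eb_1^2\le\bar c^4\,\mathbb E\|f_1\|^2/N,$$

so $\varepsilon=O_p(N^{-1/2})$. Hoeffding's inequality, applied given $\mathcal F$ to each entry of each $W_t$, yields

$$\Pr\Big(\max_{t\le T}\|W_t-\Omega_t\|>\kappa\Big)\le2TL^2\exp\Big(-\frac{N\kappa^2}{2L^2\bar c^4}\Big).$$

This tends to zero if $\log T=o(N)$. Condition G follows because $\Omega_t\succeq2\kappa\mathbb I_L$. □

## A.2 Proofs of Proposition 1 and Theorem 1

The residual vector in period $t$ is $e_t-C_td_t$. The truth is feasible in (3), so $\sum_t\|e_t-C_td_t\|^2\le\sum_t\|e_t\|^2$. Expanding the square gives, on the event in Condition G,

$$\kappa\|d\|_T^2\le\langle d_t^\top W_td_t\rangle\le2\langle u_t^\top d_t\rangle\le2\|u\|_T\|d\|_T .$$

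Thus $\|d\|_T\le2\varepsilon/\kappa$. By (6) and Cauchy–Schwarz, $\bar\Gamma-\Gamma^0=O_p(\varepsilon)=o_p(1)$. So w.p.a.1 $\bar\Gamma$ is interior to $\Psi$ and has rank $K$, which forces the factor $\langle\widehat f_tf_t^\top\rangle V_T^{-1}$ in (6) to be invertible. This proves Proposition 1.

Theorem 1 follows by applying R.1 to $\bar\Gamma$ and to $\Gamma^0$, since $\widehat\Gamma(\Theta)=\bar\Gamma(\Theta)$ w.p.a.1. □

## A.3 Proof of Proposition 2

Let $r_t=C_t^\top(x_t-C_t\widehat\Gamma\widehat f_t)/N=u_t-W_td_t$. Since $\|W_t\|\le\bar c^2$, we have $\|r\|_T=O_p(\varepsilon)$.

W.p.a.1, $\bar\Gamma=\widehat\Gamma R$ with $R$ invertible, and $(\bar\Gamma,\{R^{-1}\widehat f_t\})$ is an interior solution of (3). Its normal equation for $\Gamma$, multiplied on the right by $R^\top$, is

$$\langle r_t\widehat f_t^\top\rangle=0. \tag{9}$$

Multiply (9) on the right by $\widehat\Gamma^\top$ and substitute $\widehat\Gamma\widehat f_t=\Gamma^0f_t+d_t$:

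$$\langle r_tf_t^\top\rangle\Gamma^{0\top}=-\langle r_td_t^\top\rangle=O_p(\varepsilon^2).$$

Because $\Gamma^0$ has full column rank, $\langle r_tf_t^\top\rangle=O_p(\varepsilon^2)$.

Now multiply the identity $\Omega d_t=u_t-r_t-(W_t-\Omega)d_t$ by $f_t^\top$ and average. By (6),

$$\Omega(\bar\Gamma-\Gamma^0)V_T=Z-\langle r_tf_t^\top\rangle-\langle(W_t-\Omega)d_tf_t^\top\rangle .$$

The last term has norm at most $\|b\|_T\|d\|_T=O_p(\varepsilon^2)$. This proves (7). □

## A.4 Proof of Theorem 2

Let $\Delta=\widehat\Gamma(\Theta)-\Gamma^0(\Theta)$ and $\delta=\operatorname{vect}(\Delta)$. Write $\widehat\Gamma(\Theta)=\bar\Gamma R$. Both $\widehat\Gamma(\Theta)$ and $\bar\Gamma$ converge to the full-rank matrix $\Gamma^0$, so $R\xrightarrow{p}\mathbb I_K$. The matrix $Q\Omega$ annihilates every rotation of $\Gamma^0$. Hence, by (7),

$$Q\Omega\Delta V=Q\Omega(\bar\Gamma-\Gamma^0)RV=QZ+o_p(\|Z\|)+O_p(\varepsilon^2).$$

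By (5), the left side vectorizes to $-H^0\delta$. Also, $I$ vanishes at both $\widehat\Gamma(\Theta)$ and $\Gamma^0(\Theta)$. With R.2, we obtain the two equations

$$H^0\delta=-\operatorname{vect}(QZ)+o_p(\|Z\|)+O_p(\varepsilon^2),\qquad(J^0+o_p(1))\,\delta=0 .$$

Multiply the first by $H^{0\top}$, multiply the second by $J^{0\top}$, and add. The left side becomes $(M+o_p(1))\delta$, and R.3 gives (8). □

## A.5 Proof of Lemma 2

The sample dependence of $\Theta_{\mathrm Y}$ calls for one law of large numbers. Let $y_t^0=\Omega_t\Gamma^0f_t$.

**Lemma 3** (Plug-in Averages). *Let $\phi(\Gamma,W)$ be a smooth matrix-valued function of full-rank $\Gamma$ and positive definite $W$. Put*

$$F(\Gamma)=\big\langle\phi(\Gamma,W_t)\operatorname{vect}(y_ty_t^\top)\big\rangle,\qquad F^0(\Gamma)=\mathbb E\big[\phi(\Gamma,\Omega_t)\operatorname{vect}(y_t^0y_t^{0\top})\big],$$

*and let $D$ be the Jacobian of $F^0$ at $\Gamma^0$. Under Condition G, if $\Gamma,\Gamma'\xrightarrow{p}\Gamma^0$, then $F(\Gamma)\xrightarrow{p}F^0(\Gamma^0)$ and $F(\Gamma)-F(\Gamma')=(D+o_p(1))(\gamma-\gamma')$.*

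*Proof.* Restrict $\Gamma$ to a closed ball in $\Psi$ around $\Gamma^0$, and $W$ to the set $\kappa\mathbb I_L\preceq W\preceq\bar c^2\mathbb I_L$. On this compact convex set, $\phi$ is bounded and Lipschitz. By (2), $\|y-y^0\|_T$ is at most a constant times $\varepsilon$. Replace $y_t$ by $y_t^0$, then $W_t$ by $\Omega_t$, then $\Gamma$ by $\Gamma^0$. On the event in Condition G, this gives, for all $\Gamma$ in the ball,

$$\Big\|F(\Gamma)-\big\langle\phi(\Gamma^0,\Omega_t)\operatorname{vect}(y_t^0y_t^{0\top})\big\rangle\Big\|\le\text{const}\cdot\big(\varepsilon^2+\varepsilon\|f\|_T+\|\Gamma-\Gamma^0\|\,\|f\|_T^2\big).$$

The subtracted average tends to $F^0(\Gamma^0)$ by the ergodic theorem, which proves the first claim.

The same bound holds with each $\partial\phi/\partial\gamma_j$ in place of $\phi$. The limits are then the columns of $D$, since domination by a multiple of $\|f_t\|^2$ permits differentiation under the expectation. Integrating the Jacobian of $F$ along the segment from $\Gamma'$ to $\Gamma$ proves the second claim. □

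*Proof of Lemma 2.* **R.1 and R.2.** For $\Theta_{\mathrm X}$ both are immediate, because $I$ is affine and $\Gamma(\Theta_{\mathrm X})=\Gamma\,\Gamma_{1:K}^{-1}$.

For $\Theta_{\mathrm Y}$, Lemma 3 applies to $\operatorname{vect}\Sigma(\Gamma)$ with $\phi=A\otimes A$ and $A=(\Gamma^\top W\Gamma)^{-1}\Gamma^\top$. The other entries of $I$ are fixed polynomials, so R.2 holds. Next, the matrix $\Gamma\Sigma(\Gamma)\Gamma^\top$ is unchanged by rotation, so its $K$ leading unit eigenvectors are the columns of $\Gamma(\Theta_{\mathrm Y})$. By Lemma 3 it converges to $\Gamma^0V\Gamma^{0\top}$. The $K$ leading eigenvalues of this limit are simple, with the columns of $\Gamma^0$ as eigenvectors. Unit eigenvectors of simple eigenvalues are continuous up to sign, so R.1 holds.

**R.3.** Suppose that $H^0\delta=0$ and $J^0\delta=0$, with $\delta=\operatorname{vect}(\Delta)$. By (5),

$$0=-\delta^\top H^0\delta=\mathbb E\big[(\Delta f_t)^\top Q_t\Omega_t(\Delta f_t)\big].$$

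The matrix $Q_t\Omega_t$ is positive semidefinite, and its kernel is the column space of $\Gamma^0$. So $\Delta f_t$ lies in that space almost surely, and so do the columns of $\Delta V=\mathbb E[\Delta f_tf_t^\top]$. Hence $\Delta=\Gamma^0B$ for some $K\times K$ matrix $B$.

For $\Theta_{\mathrm X}$, $J^0\delta=\operatorname{vect}(B)$, so $B=0$. For $\Theta_{\mathrm Y}$, differentiate $I^0(\Gamma^0(\mathbb I_K+sB))$ at $s=0$, using $\Sigma^0(\Gamma^0R)=R^{-1}VR^{-\top}$. Then $J^0\delta=0$ says that $B+B^\top=0$ and that $BV+VB^\top$ is diagonal. Thus $B_{jj}=0$, and $B_{jk}(v_k-v_j)=0$ for $j\ne k$. Again $B=0$, so in both cases $M$ is nonsingular. □

## A.6 Proof of Theorem 3

By Lemma 1, Condition G holds and $\sqrt{NT}\,\varepsilon^2=O_p(\sqrt{T/N})=o_p(1)$. By Lemma 2, $\Theta_{\mathrm X}$ and $\Theta_{\mathrm Y}$ are regular. Multiply (8) by $\sqrt{NT}$, write $\operatorname{vect}(QZ)=(Q\otimes\mathbb I_K)\operatorname{vect}(Z)$, and apply Assumption D. □

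# B Proofs for Section 6

## B.1 Proof of Theorem 4

Let $\Gamma=\widehat\Gamma(\Theta)$, $\Delta=\Gamma-\Gamma^0(\Theta)$, and $g=\widetilde f_t(\Gamma^0(\Theta))$. Then $g=O_p(1)$ and $\Gamma^0(\Theta)g=\Gamma^0f_t$. So $y_t=W_t\Gamma g+u_t-W_t\Delta g$, and

$$\widehat f_t(\Gamma)-g=(\Gamma^\top W_t\Gamma)^{-1}\Gamma^\top(u_t-W_t\Delta g).$$

By (8), $\sqrt N\Delta=O_p(T^{-1/2}+N^{-1/2})$. The claim follows because $\Gamma\xrightarrow{p}\Gamma^0$, $W_t\to\Omega$, and $\sqrt Nu_t=O_p(1)$. □

## B.2 Proof of Theorem 5

The score satisfies $S(\Gamma R)=(\mathbb I_L\otimes R^{-1})S(\Gamma)$. Equation (9), which did not use Assumption F, therefore gives $S(\widehat\Gamma(\Theta))=0$ w.p.a.1. The score also has the form in Lemma 3, with $F^0=S^0$ and $D=H^0$. For any $\Gamma'\xrightarrow{p}\Gamma^0$, linearize $S$ and $I$ between $\Gamma'$ and $\widehat\Gamma(\Theta)$, and combine the equations as in A.4:

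$$\widehat\gamma(\Theta)-\gamma'=-(M^{-1}+o_p(1))\big(H^{0\top}S(\Gamma')+J^{0\top}I(\Gamma')\big).$$

The choice $\Gamma'=\Gamma^0$ gives the first expansion. For the second, take $\Gamma'=\Gamma^0(\Theta)=\Gamma^0R$, where $R\xrightarrow{p}\mathbb I_K$. Then $I(\Gamma')=0$ and $S(\Gamma')=(\mathbb I_{LK}+o_p(1))S(\Gamma^0)$. □

# C The Role of Condition G

KPS treat uniform nonsingularity of $\Gamma^\top W_t\Gamma$ as a consequence of Assumption C (step 8 in the proof of their Lemma 10). That assumption, however, bounds only $\Omega_t$ from below. The difference does not matter for Theorem 3. It does matter for consistency when $T$ grows very quickly.

## C.1 Consistency with a Second Moment

*If $\mathbb Ee_{i,t}^2<\infty$, Theorem 1 holds without Condition G.* This moment is part of Assumption B whenever one instrument is a nonzero constant.

*Proof.* Let $\chi_t$ be the indicator of $\|W_t-\Omega_t\|\le\kappa$, so that $\Pr(\chi_t=0)\to0$. In the least squares inequality of A.2, keep only the periods with $\chi_t=1$ on the left side. This gives

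$$\kappa\|\chi d\|_T^2\le2\|u\|_T\|\chi d\|_T+\big\langle(1-\chi_t)\|e_t\|^2/N\big\rangle .$$

The mean of the last term tends to zero, because the $e_{i,t}^2$ are identically distributed and integrable. Hence $\|\chi d\|_T\xrightarrow{p}0$. Similarly, $\langle\chi_tf_tf_t^\top\rangle\xrightarrow{p}V$. Weighting the averages in (6) by $\chi_t$ therefore gives a rotation of $\widehat\Gamma$ that converges to $\Gamma^0$, and R.1 applies. □

## C.2 Inconsistency without Either Condition

Take $L=2$, $K=1$, $f_t=1$, $\Gamma^0=(1,0)^\top$, and $\Psi=\{\rho(1,g)^\top:\tfrac12\le\rho\le2,\ |g|\le1\}$. Generate the observations independently over $(i,t)$. First draw $s=2^{-k}$ with probability proportional to $k^{-2}$, for $k\ge1$. Then, with equal probability, set either $c=(s,0)$ and $e=0$, or $c=(0,s)$ and $e=\pm1/s$ with a fair sign. SP.1–5 and KPS's Assumptions A–C all hold.

Write $C_t^\top C_t=\operatorname{diag}(a_t,a_t')$ and $C_t^\top x_t=(a_t,z_t)^\top$, where $a_t\le N$ and $|z_t|\le N$. With the convention $0/0=0$, the explained sum of squares in period $t$ at $\Gamma=(1,g)^\top$ is

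$$\frac{(a_t+gz_t)^2}{a_t+g^2a_t'},\qquad\text{which is within }3N\text{ of}\qquad h_t(g)=\frac{g^2z_t^2}{a_t+g^2a_t'} .$$

The function $h_t$ is nondecreasing in $|g|$. So $g=1$ fits strictly better than every $|g|\le\frac12$ whenever $\langle h_t(1)-h_t(\tfrac12)\rangle>6N$.

Fix $N\ge2$. With probability proportional to $k^{-2N}$, all individuals in period $t$ have $s=2^{-k}$ and exactly one is of the second type. In that case

$$h_t(1)-h_t(\tfrac12)=4^k\Big(\frac1N-\frac1{4N-3}\Big).$$

The nonnegative variables $h_t(1)-h_t(\tfrac12)$ are thus i.i.d. with infinite mean, and their time average diverges almost surely. Choose $T_N\ge N$ so that this average exceeds $6N$ with probability at least $1-1/N$. Along the sequence $(N,T_N)$, we have $\|\widehat\Gamma(\Theta_{\mathrm X})-\Gamma^0\|>\frac12$ w.p.a.1. □
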